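\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lag}{\mathbf{L}}
\newcommand{\anc}{\mathrm{anc}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\eff}{\rightsquigarrow}

\title{\large\textbf{ASYMPTOTIC VALIDITY OF WALD TESTS FOR FREQUENCY DOMAIN CAUSAL EFFECTS AT DEGENERATE PARAMETERS}}
\author{Claude}
\date{Autonomous unpublished manuscript}

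\begin{document}
\maketitle

\begin{abstract}
Frequency domain causal effects in a structural vector autoregressive (SVAR) process are sums of products of link functions along the paths of its process graph. The usual justification of Wald tests for these effects requires a nonsingular asymptotic covariance, and this fails on natural parts of the hypothesis of no effect. For general polynomial hypotheses, such a degeneracy can drive the type I error to one. We show that the unmodified Wald test and confidence region for the effect of a set of processes on a target are asymptotically valid at every fixed parameter. This holds on every process graph, with or without feedback, under a mild condition on the fitted time lags. The reason is that the leading term of the estimation error is always multilinear in independent Gaussian vectors, even when paths cancel. Its degree $d$ solves a shortest path problem. For one cause and a non-real frequency, the worst asymptotic error of the level $\alpha$ test at degree $d$ lies between $\alpha^d$ and $e\alpha^d$. Counterexamples show that validity can fail for links with a single lag, for effects in the time domain, for two causes with two targets, and along moving sequences of parameters.
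\end{abstract}

\section{Introduction}

A causal analysis of time series often begins by asking whether an effect is present at all, and on which time scale. For SVAR processes, Reiter, Gerhardus, Wahl and Runge \cite{RGWR} formulated this question on the process graph, which has one vertex for each component process. Every link carries a rational function on the unit circle. The effect of one process on another is obtained by multiplying these functions along paths and adding the products. Reiter, Wahl, Hegerl and Runge \cite{RWHR} applied the delta method to the least squares estimator of this effect and derived Wald tests and confidence regions.

Their $\chi^2$ calibration needs a nonsingular asymptotic covariance, and they name its degeneration as a possible source of trouble. Nonsingularity is a generic property, but a hypothesis of no effect is not generic. The covariance vanishes if every path from cause to target contains two links that are inactive at the chosen frequency. It can also vanish through cancellation between paths. In this paper we ask whether the tests can still be trusted at such parameters.

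General theory gives little reason to expect so. Dufour, Renault and Zinde-Walsh \cite{DRZ} show that Wald tests of singular polynomial restrictions can over-reject, and that with two restrictions the statistic can diverge. A single complex effect already amounts to two real restrictions. Under a rank condition they bound the limit by $\chi^2(p)/d^2$, where $p$ is the number of parameters and $d$ the lowest degree of the restrictions. This bound grows with the model. For one quadratic singularity it guarantees validity at the $5\%$ level for up to seven parameters \cite{DX}. Difficulties of this kind have led to modified Wald tests for autoregressions \cite{LB}.

More is known for special restrictions: products arising in contingency tables and regression \cite{Glonek,GSD}, tetrads \cite{DX}, and real monomials \cite{DX,PM}. In mediation analysis, the conservativeness of Sobel's test \cite{Sobel} for a product of two coefficients is classical. Recent work treats the degenerate limit for parallel mediators \cite{HSX} and the product of a coefficient with a downstream effect \cite{KCS}. In these results the form of the singularity is visible from the outset. We know of no result that covers the total effect on an arbitrary graph, even for independent observations.

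Section \ref{sec:prelim} fixes the setting. In Section \ref{sec:dist} we determine the asymptotic distribution of the effect estimator and of its Wald statistic at every parameter. The main step is to divide the links into independently estimated layers such that the leading term of the error is multilinear in the layers. In Section \ref{sec:valid} we deduce that the usual critical values are always valid, and we quantify how conservative they become. Section \ref{sec:limits} shows that four natural extensions of this statement are false. In particular, a model can have valid tests at all frequencies and a badly invalid test at a fixed time lag. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{SVAR processes and link functions}
Let $V$ be a finite set of processes. For each $v\in V$ we fix a finite set $\Lag_v\subset V\times\{0,1,\dots\}$ of time lagged relations, such that the relations with lag zero form an acyclic graph. The data come from a stable SVAR process
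\[
 \X_v(t)=\sum_{(u,k)\in\Lag_v}\phi_{u,v}(k)\X_u(t-k)+\eta_v(t),
\]
with independent $\eta_v(t)\sim\N(0,\omega_v)$ and $\omega_v>0$. The \emph{process graph} $G=(V,D)$ has a link $u\to v$, with \emph{tail} $u$ and \emph{head} $v$, if $u\ne v$ and $(u,k)\in\Lag_v$ for some $k$. These $k$ are the \emph{lags} of the link. The graph describes the fitted model, so any entry of the true coefficient vector $\Phi$ may be zero.

Let $\Sigma^{\Lag_v}$ be the covariance matrix of the regressors of $\X_v(t)$. By \cite[Lemma 2]{RWHR}, the least squares estimator from $T$ time points satisfies
\begin{equation}\label{eq:ols}
 \sqrt T(\hat\Phi-\Phi)\to_d\N(0,P),\qquad P=\diag\big[\omega_v(\Sigma^{\Lag_v})^{-1}\big]_{v\in V}.
\end{equation}
We write $\hat P$ for the sample version of $P$, which is consistent and block diagonal. With $\varphi_{u,v}(z)=\sum_k\phi_{u,v}(k)z^k$, the \emph{internal functions} and \emph{link functions} at a frequency $z\in S^1$ are
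\[
 f_v(z)=\frac1{1-\varphi_{v,v}(z)},\qquad h_{u,v}(z)=\varphi_{u,v}(z)f_v(z).
\]
We fix $z$ and usually omit it. Put $\K=\R$ if $z=\pm1$ and $\K=\C$ otherwise, and let $\kappa=\dim_\R\K$. In transposes and covariances, vectors in $\K^n$ are read as real vectors of length $\kappa n$.

\subsection{Causal effects}
Choose a set of links $E\subset D$, a target $w$, and a set $U\subset V\setminus\{w\}$ of $r\geq1$ causes, each of which has a directed path to $w$ in $E$. We identify $\K^E$ with the $V\times V$ matrices supported on $E$. Let $H=(h_{a,b})_{a\to b\in E}$ and define
\begin{equation}\label{eq:tau}
 R=(I-H)^{-1},\qquad \tau=\tau(H)=(R_{u,w})_{u\in U}.
\end{equation}
We assume throughout that these quantities exist, that is, $\varphi_{v,v}(z)\neq1$ for all $v$ and $I-H$ is invertible. This holds under the condition $\sum|\phi_{u,v}(k)|<1$ used in \cite{RWHR}. In that case $\tau_u$ is the effect function $h^{\Pi}=\sum_{\pi\in\Pi}\prod_{a\to b\in\pi}h_{a,b}$, where $\Pi$ consists of all paths in $E$ from $u$ to $w$. Paths may revisit vertices.

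If $E$ is a single path without cycles, then $\tau$ is a path function. If $E$ consists of the links that point neither into $U$ nor into a set of controlled processes, then $\tau$ is a controlled causal effect. Removing the direct links from $U$ to $w$ as well gives the total mediated effect.

\begin{assumption}\label{ass}
Either $z=\pm1$, or every link in $E$ has two lags $j,k$ with $z^{j-k}\notin\R$.
\end{assumption}

This is a condition on the fitted model and does not involve $\Phi$. It holds at all frequencies if every link has two consecutive lags. Under the assumption AL2 of \cite{RWHR}, which gives every link at least two lags, it holds at all but finitely many frequencies.

Under Assumption \ref{ass}, the coefficients of a link move its link function in every direction of $\K$ and leave the other link functions fixed. Thus $\Phi\mapsto H$ has a surjective derivative. Moreover, $h_{a,b}$ depends only on the regression for $b$. So \eqref{eq:ols} gives
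\begin{equation}\label{eq:Z}
 \hat Z=\sqrt T(\hat H-H)\to_d Z\sim\N(0,\Gamma),
\end{equation}
where \emph{$\Gamma$ is positive definite and block diagonal, with one block for each head}. The plug-in estimator $\hat\Gamma$ is consistent and has the same block structure. Our limit theorem and upper bounds use only these facts about the estimator.

\subsection{The Wald statistic}
Put $\hat\tau=\tau(\hat H)$, $J=\nabla\tau(H)$ and $\hat J=\nabla\tau(\hat H)$. The Wald statistic at the true value is
\begin{equation}\label{eq:wald}
 W_T=T(\hat\tau-\tau)^\top[\hat J\hat\Gamma\hat J^\top]^{-1}(\hat\tau-\tau).
\end{equation}
Let $x_\alpha$ be the upper $\alpha$ quantile of $\chi^2(\kappa r)$. The Wald confidence region misses $\tau$ exactly when $W_T>x_\alpha$. If $\tau=0$, this is also the event that the test of no effect rejects. We call the parameter \emph{degenerate} if the asymptotic covariance $J\Gamma J^\top$ is singular.

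\section{Asymptotic distribution of causal effect estimators at degenerate parameters}\label{sec:dist}

\subsection{Chains and layers}
Write $a\eff b$ if $R_{a,b}\ne0$. This relation records which effects are present at the true parameter. It need not be transitive, since paths can cancel. A \emph{chain} of length $k\ge1$ from $a_k$ is a sequence of links $a_j\to b_j$ in $E$ such that
\[
 a_k\to b_k\eff a_{k-1}\to b_{k-1}\eff\cdots\eff a_1\to b_1\eff w .
\]
A chain describes how estimation errors on $k$ links combine with true effects to reach the target. The \emph{level} $\ell(a)$ is the length of a shortest chain from $a$, with $\min\emptyset=\infty$. We also put
\[
 \mu(b)=\begin{cases}1&\text{if } b\eff w,\\ 1+\min\{\ell(a): b\eff a\}&\text{otherwise.}\end{cases}
\]
The \emph{layers} are the sets $E_j=\{a\to b\in E:\mu(b)=j\}$ for $j=1,2,\dots,\infty$. We write $x^{(j)}$ for the restriction of $x\in\K^E$ to $E_j$. The layer of a link depends only on its head, so the vectors $Z^{(j)}$ are independent.

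Let $A=\{a:\ell(a)<\infty\}$. For $a\in A$ with $\ell(a)=k$, define the polynomial
\[
 p_a(x)=\sum x_{a_k,b_k}R_{b_k,a_{k-1}}\,x_{a_{k-1},b_{k-1}}\cdots x_{a_1,b_1}R_{b_1,w},
\]
where the sum is over the shortest chains from $a$. We call a polynomial \emph{$k$-linear} if each of its monomials is a product of exactly $k$ variables, one from each of $E_1,\dots,E_k$.

\begin{lemma}\label{lem:layers}
\begin{enumerate}
\item[(i)] For each $a\in A$, the polynomial $p_a$ is $\ell(a)$-linear.
\item[(ii)] The derivative of $(p_a)_{a\in A}:\K^E\to\K^A$ is surjective almost everywhere.
\item[(iii)] The submatrix $R_{U,A}$ has rank $r$ over $\K$.
\end{enumerate}
\end{lemma}

\subsection{The limit of the estimator and of the Wald statistic}
Order the columns of $R_{U,A}$ by increasing level. Choose an invertible matrix $S$ over $\K$ such that $SR_{U,A}=(c_{i,a})$ is in row echelon form. By Lemma \ref{lem:layers}(iii), each row has a pivot. Let $d_i$ be the level of the pivot in row $i$, and set
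\begin{equation}\label{eq:F}
 F_i(x)=\sum_{a:\,\ell(a)=d_i}c_{i,a}\,p_a(x),\qquad i=1,\dots,r .
\end{equation}
We call $d_1\le\dots\le d_r$ the \emph{degrees} of the parameter. They do not depend on $S$, because the number of $d_i\le k$ is the rank of $R_{U,\{a:\,\ell(a)\le k\}}$. For a single cause $u$ the degree is $\min\{\ell(a):u\eff a\}$.

\begin{theorem}\label{thm:limit}
Suppose Assumption \ref{ass} holds. At every parameter, $F_i$ is $d_i$-linear, $\nabla F(Z)$ is almost surely surjective, and
\[
 \diag(T^{d_1/2},\dots,T^{d_r/2})\,S(\hat\tau-\tau)\to_d F(Z).
\]
The inverse in \eqref{eq:wald} exists with probability tending to one, and
\begin{equation}\label{eq:W}
 W_T\to_d W=F(Z)^\top\big[\nabla F(Z)\,\Gamma\,\nabla F(Z)^\top\big]^{-1}F(Z).
\end{equation}
The parameter is degenerate if and only if $d_r\ge2$.
\end{theorem}

The passage from leading terms with a surjective derivative to \eqref{eq:W} is the rescaling argument of \cite{DRZ}. What the process graph adds is that their rank condition always holds and that the leading terms are multilinear.

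\begin{example}
Consider the links $u\to v\to w$, $v\to m_1\to w$ and $u\to m_2\to w$, with $U=\{u\}$. Suppose that at the chosen frequency
\[
 h_{u,v}=h_{u,m_2}=h_{m_2,w}=0,\qquad h_{v,w}=-h_{v,m_1}h_{m_1,w}\ne0 .
\]
Then $v\eff m_1\eff w$, but the direct and mediated effects of $v$ on $w$ cancel. The processes $v,m_1,m_2$ have level one, and $u$ has level two. The first layer consists of the links into $m_1$ and $w$, and the second of the links into $v$ and $m_2$. Theorem \ref{thm:limit} gives
\[
 T\hat\tau\to_d Z_{u,v}\big(Z_{v,w}+Z_{v,m_1}h_{m_1,w}+h_{v,m_1}Z_{m_1,w}\big)+Z_{u,m_2}Z_{m_2,w}.
\]
The three links into $w$ may be estimated with strongly correlated errors. They lie in the same layer, so these errors are never multiplied with each other.
\end{example}

\section{Asymptotic validity}\label{sec:valid}

\subsection{Significance tests and confidence regions}
The layers and the degrees depend on the unknown parameter. Our main result says that one does not need to know them.

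\begin{theorem}\label{thm:valid}
Suppose Assumption \ref{ass} holds. On every process graph and at every parameter, $W$ is stochastically dominated by $\chi^2(\kappa r)$. Hence, for all $\alpha\in(0,1)$,
\[
 \limsup_{T\to\infty}\Prb(W_T>x_\alpha)\le\alpha .
\]
Moreover, $W\sim\chi^2(\kappa r)$ if and only if the parameter is not degenerate.
\end{theorem}

The next theorem measures how conservative the procedure becomes. Its bounds do not depend on the size of the graph or on the number of lags.

\begin{theorem}\label{thm:degree}
Suppose Assumption \ref{ass} holds, and let $d=d_1$ be the smallest degree.
\begin{enumerate}
\item[(i)] For every nondecreasing convex $\psi:[0,\infty)\to[0,\infty)$,
\[
 \E\,\psi(dW)\le\E\,\psi(\chi^2(\kappa r)).
\]
In particular, $\E W\le\kappa r/d$.
\item[(ii)] For all $z$, $r$ and $d$ there is a sequence of models satisfying Assumption \ref{ass}, with $\tau=0$ and all degrees equal to $d$, along which $dW\to_d\chi^2(\kappa r)$.
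\item[(iii)] Let $r=1$ and $z\neq\pm1$. Taking the supremum over all models satisfying Assumption \ref{ass} and all parameters of degree $d$, we have
\[
 \alpha^d\le\sup\ \limsup_{T\to\infty}\Prb(W_T>x_\alpha)\le e\,\alpha^d .
\]
\end{enumerate}
\end{theorem}

For one cause and a non-real frequency, the asymptotic error of the $5\%$ test is therefore either exactly $5\%$ or below $0.7\%$.

\begin{remark}
If all lags are zero and $z=1$, the data are independent observations from a linear structural equation model on a directed acyclic graph, and Assumption \ref{ass} is automatic. Theorem \ref{thm:valid} then covers Sobel's test of a total indirect effect for any arrangement of mediators. It also covers the delta method confidence regions for the efficient estimator of \cite{GP} when the graph is known.
\end{remark}

\subsection{Spectral contributions and several frequencies}
Let $G$ be acyclic, let $v\ne w$ be an ancestor of $w$, and let $\Pi=\mathrm P(v,w)$ be the set of all paths from $v$ to $w$. In \cite{RWHR}, the spectral contribution of $v$ to $w$ is tested through the vector of weighted effects
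\begin{equation}\label{eq:g}
 g=\big(f_u\,h^{\mathrm P(u,v)}\,h^\Pi\big)_{u\in\anc(v)},
\end{equation}
where $v\in\anc(v)$. The reference distribution proposed there has $2|\anc(v)|$ degrees of freedom. Note that $g=0$ if and only if $h^\Pi=0$.

\begin{corollary}\label{cor:spectral}
Let $z\ne\pm1$. Suppose that the condition in Assumption \ref{ass} holds for all links, and also for the lags with which each $u\in\anc(v)$ drives itself. Then the conclusions of Theorem \ref{thm:valid} hold for $g$, with $r=|\anc(v)|$. If $g=0$, the limit of its Wald statistic is dominated by $\chi^2(2)$. If in addition $v$ has a parent, the parameter is degenerate.
\end{corollary}

So whenever $v$ has a parent, the entire null hypothesis is degenerate. The test is valid, and it remains valid with two degrees of freedom however many ancestors $v$ has.

\begin{corollary}\label{cor:band}
Let $z_1,\dots,z_n\in S^1$ be distinct with positive imaginary parts, and suppose every link in $E$ has $2n$ consecutive lags. If the set $\{b:R_{b,w}(z_i)\ne0\}$ does not depend on $i$, then the joint Wald statistic for $\tau(z_1),\dots,\tau(z_n)$ has a limit dominated by $\chi^2(2rn)$. For given $\Phi$, this condition holds whenever the $z_i$ avoid a certain finite set.
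\end{corollary}

\section{Limits of validity}\label{sec:limits}

\subsection{Links with a single lag}
Removing superfluous lags can only lower the asymptotic variance \cite[Theorem 1]{RWHR}. Reducing a link to a single lag, however, can destroy the test.

\begin{proposition}\label{prop:single}
Let $z^2\notin\R$.
\begin{enumerate}
\item[(i)] There is a model with three processes and one lag per link in which $\tau=0$ and $W_T\to\infty$ in probability.
\item[(ii)] For every $C>1$ there is a model with an acyclic process graph in which $E$ is one link with one lag, $\tau=0$, and $W_T\to_d C\chi^2(1)$.
\end{enumerate}
\end{proposition}

By Theorem \ref{thm:valid}, fitting one adjacent lag on each link repairs both examples, although the added coefficients are zero.

\subsection{Effects in the time domain}
The effect at time lag $k$ is the coefficient $\lambda(k)$ of $z^k$ in $\tau(z)$. Impulse responses of this kind are known to have degenerate points \cite{BLN}. Their leading term can be a sum of squares, which is the standard example of over-rejection \cite{DRZ,DX}, and our lag condition does not prevent this.

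\begin{proposition}\label{prop:time}
For every $n$ there is a model with an acyclic process graph that satisfies Assumption \ref{ass} at all frequencies, in which $\lambda(6)=0$ and the Wald statistic for $\lambda(6)$ converges to $\chi^2(n)/4$.
\end{proposition}

As $n$ grows, the asymptotic type I error of this test tends to one, while the Wald confidence region at each frequency stays valid.

\subsection{Several targets and moving parameters}
The restriction to one target cannot simply be dropped.

\begin{proposition}\label{prop:targets}
For every $z$ there is a model satisfying Assumption \ref{ass} in which the Wald confidence region for the four effects of two causes on two targets has coverage tending to zero.
\end{proposition}

Finally, Theorem \ref{thm:valid} is a pointwise statement. Wald intervals for a product are known to undercover near the origin \cite{BN}. On process graphs the same mechanism affects the test of no effect, and the error can be arbitrarily close to one.

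\begin{proposition}\label{prop:uniform}
Let $z=1$ and $\alpha,\varepsilon\in(0,1)$. There are a model and a sequence of parameters $\Phi_T$, all with $\tau=0$, such that $\liminf_T\Prb_{\Phi_T}(W_T>x_\alpha)\ge1-\varepsilon$.
\end{proposition}

\section{Discussion}
At a fixed parameter and under Assumption \ref{ass}, a degenerate covariance makes the frequency domain Wald test conservative and never invalid. Two properties of the model are responsible. The effect at one frequency is an entry of a matrix inverse whose inputs, the link functions, can vary freely. This forces its leading term to be multilinear. In addition, the regressions for different processes are asymptotically independent, and the layers respect this independence.

Several questions remain. We do not know whether the factor $e$ in Theorem \ref{thm:degree}(iii) can be removed, which would follow if $dW$ were stochastically dominated by $\chi^2(2)$. Proposition \ref{prop:uniform} uses long paths that cancel exactly, and it would be useful to know the worst error along moving parameters on small graphs. With latent confounding, estimators for different heads are in general correlated. Lemma \ref{lem:layers} is unaffected by this, but the proof of Theorem \ref{thm:valid} no longer applies.

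\appendix

\section{Technical preliminaries}
Let $B$ be a real matrix of full row rank and let $\Gamma$ be positive definite. We repeatedly use the least squares identity
\begin{equation}\label{eq:var}
 y^\top(B\Gamma B^\top)^{-1}y=\min\{\xi^\top\Gamma^{-1}\xi: B\xi=y\}.
\end{equation}
The unique minimiser is $\Gamma B^\top(B\Gamma B^\top)^{-1}y$. Indeed, this vector satisfies the constraint and is orthogonal to $\ker B$ in the inner product given by $\Gamma^{-1}$. We also use that the zero set of a nonzero polynomial on $\K^E$ has Lebesgue measure zero.

\section{Asymptotic theory}

\subsection{Proof of Lemma \ref{lem:layers}}
For small $x\in\K^E$ we have $(I-H-x)^{-1}=\sum_{k\ge0}R(xR)^k$. The entry $[(xR)^k]_{a,w}$ is a sum over the chains of length $k$ from $a$. It vanishes for $1\le k<\ell(a)$ and equals $p_a(x)$ for $k=\ell(a)$. Therefore
\begin{equation}\label{eq:expand}
 \tau(H+x)-\tau(H)=R_{U,A}\,y(x),\qquad y_a(x)=p_a(x)+O(|x|^{\ell(a)+1}),
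\end{equation}
where each $y_a$ is a convergent power series.

(i) Take a shortest chain from $a$, with links $a_j\to b_j$ for $j=1,\dots,k$. Its final segment from $a_j$ is a chain of length $j$. A shorter chain from $a_j$ could replace this segment, so $\ell(a_j)=j$. Since $b_1\eff w$ and $b_j\eff a_{j-1}$ for $j\geq2$, it follows that $\mu(b_j)\le j$. On the other hand, the definitions give $\ell(a')\le\mu(b')$ for every link $a'\to b'$ in $E$. Hence
\begin{equation}\label{eq:position}
 \ell(a_j)=\mu(b_j)=j .
\end{equation}
So the link $a_j\to b_j$ lies in $E_j$, which proves (i).

(ii) By \eqref{eq:position}, a shortest chain can be recovered from its monomial. The coefficient of that monomial is a product of nonzero entries of $R$. Thus no terms cancel in $p_a$.

For each $a\in A$, let $e(a)$ be the link with tail $a$ in some shortest chain from $a$. Then $\partial p_a/\partial x_{e(a)}$ is a nonzero polynomial. By \eqref{eq:position}, every variable of $p_a$ belongs to a link whose tail is $a$ or has level below $\ell(a)$. Hence $\partial p_a/\partial x_{e(a')}=0$ whenever $a'\ne a$ and $\ell(a')\ge\ell(a)$. If $A$ is ordered by level, the matrix $[\partial p_a/\partial x_{e(a')}]_{a,a'\in A}$ is therefore triangular with nonzero diagonal. Its determinant is a nonzero polynomial, and (ii) follows.

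(iii) Suppose that $\sum_uc_uR_{u,a}=0$ for all $a\in A$. By \eqref{eq:expand}, the rational function $\sum_uc_u\tau_u$ on $\K^E$ is constant near $H$, and hence constant. Its Taylor series at the origin is $\sum_uc_u\sum_\pi\prod_{a\to b\in\pi}x_{a,b}$, where $\pi$ runs over the paths in $E$ from $u$ to $w$. For given $u$, choose such a path without repeated vertices. It is nonempty because $u\neq w$, and no other path has the same monomial. The coefficient of this monomial is $c_u$, so $c_u=0$. \qed

\subsection{Proof of Theorem \ref{thm:limit}}
By Lemma \ref{lem:layers}(i), $F_i$ is $d_i$-linear. We have $F=\bar C\,(p_a)_{a\in A}$, where $\bar C$ is obtained from $SR_{U,A}$ by keeping in row $i$ only the entries of level $d_i$. This matrix is still in echelon form with the same pivots, so it has rank $r$. By Lemma \ref{lem:layers}(ii), $\nabla F$ is surjective almost everywhere. Since $Z$ has a density, $\nabla F(Z)$ is almost surely surjective.

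Row $i$ of $SR_{U,A}$ vanishes on all levels below $d_i$. By \eqref{eq:expand}, the $i$th component of $S(\tau(H+x)-\tau(H))$ is thus a power series with lowest term $F_i$. For real $s\neq0$ put
\[
 M_s=\diag(s^{-d_1},\dots,s^{-d_r})S,\qquad F^s(x)=M_s\big(\tau(H+sx)-\tau(H)\big).
\]
Then $(s,x)\mapsto F^s(x)$ extends analytically to a neighbourhood of $\{0\}\times\K^E$, with $F^0=F$. For $s=T^{-1/2}$ we have $F^s(\hat Z)=M_s(\hat\tau-\tau)$ and $\nabla F^s(\hat Z)=sM_s\hat J$. As $M_s$ is invertible,
\[
 W_T=F^s(\hat Z)^\top\big[\nabla F^s(\hat Z)\,\hat\Gamma\,\nabla F^s(\hat Z)^\top\big]^{-1}F^s(\hat Z).
\]
Now $(s,\hat Z,\hat\Gamma)\to_d(0,Z,\Gamma)$, and the matrix in brackets is almost surely invertible at the limit. The continuous mapping theorem gives both limits, as well as invertibility with probability tending to one.

Finally, if all $d_i$ equal one, then $SJ=\nabla F$ is surjective. If $d_r\ge2$, the last component of $SJ$ is zero. Since $\Gamma$ is positive definite, this proves the last claim. \qed

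\subsection{Proof of Theorem \ref{thm:valid}}
Write $F$ for $F(Z)$. Let $\Gamma_j$ be the covariance of $Z^{(j)}$, let $B_j$ be the real derivative of $F$ with respect to the $j$th layer at $Z$, and put $K_j=B_j\Gamma_jB_j^\top$. Then $W=F^\top(\sum_jK_j)^{-1}F$.

Fix $j\le d_1$. Every component of $F$ is linear in the $j$th layer. Hence $F=B_jZ^{(j)}$, and $B_j$ depends only on the other layers. The vector $N_j=\Gamma_j^{-1/2}Z^{(j)}$ is standard normal and independent of those layers. Let $Q_j$ be the orthogonal projection onto the row space of $B_j\Gamma_j^{1/2}$, and put
\[
 Y_j=|Q_jN_j|^2 .
\]
Given the other layers, $Y_j$ has the distribution $\chi^2(\rank B_j)$. So $Y_j$ is stochastically dominated by $\chi^2(\kappa r)$.

Let $\xi_j$ equal $\Gamma_j^{1/2}Q_jN_j$ on the $j$th layer and zero elsewhere. Then
\begin{equation}\label{eq:feasible}
 \nabla F(Z)\,\xi_j=B_j\Gamma_j^{1/2}N_j=F,\qquad \xi_j^\top\Gamma^{-1}\xi_j=Y_j .
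\end{equation}
By \eqref{eq:var}, $W\le Y_1$. This proves the domination. The portmanteau theorem then gives $\limsup_T\Prb(W_T>x_\alpha)\le\Prb(W\ge x_\alpha)\le\alpha$.

At a nondegenerate parameter $F$ is a surjective linear function of $Z$, so $W\sim\chi^2(\kappa r)$. Conversely, suppose that $W\sim\chi^2(\kappa r)$. Then
\[
 \kappa r=\E W\le\E Y_1=\E\rank B_1\le\kappa r .
\]
So, almost surely, $K_1$ is invertible and $W=Y_1$. In particular, $\xi_1$ is the minimiser in \eqref{eq:var}. This means that $\xi_1=\Gamma\nabla F(Z)^\top\nu$ with $\nu=(\sum_jK_j)^{-1}F$. It follows that $B_j^\top\nu=0$ for $j\ne1$, and hence that $\nu=K_1^{-1}F$.

Let $\Delta$ be the coordinate projection onto the components with $d_i\ge2$. Multilinearity gives $B_2Z^{(2)}=\Delta F$. Thus, almost surely,
\[
 F^\top\Delta K_1^{-1}F=(Z^{(2)})^\top B_2^\top\nu=0 .
\]
Given all layers but the first, $F\sim\N(0,K_1)$, and the left side has conditional expectation $\operatorname{tr}\Delta$. Therefore $\Delta=0$, and the parameter is not degenerate. \qed

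\subsection{Proof of Theorem \ref{thm:degree}}
(i) By \eqref{eq:feasible}, the average of $\xi_1,\dots,\xi_d$ satisfies the constraint in \eqref{eq:var}. These vectors lie in different diagonal blocks of $\Gamma$, so
\[
 dW\le\frac1d\sum_{j=1}^dY_j .
\]
Monotonicity and convexity give $\E\psi(dW)\le d^{-1}\sum_j\E\psi(Y_j)\le\E\psi(\chi^2(\kappa r))$.

(ii) We use the lags $\{1,2\}$ on every link, no lags from a process to itself, unit noise variances and $\Phi=0$. Then $P=I$ and $R=I$. The variables $Z_{a,b}$ are independent and identically distributed, and the level of a process other than $w$ is its distance to $w$. For $d=1$, link each cause directly to $w$. For $d\geq2$, join each cause to $w$ by $n$ paths of length $d$, with all intermediate vertices distinct. All degrees equal $d$. The variable $W$ is a sum of $r$ independent terms, one for each cause, so it suffices to treat $r=1$.

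In that case $F$ is a sum of $n$ independent copies of a product of $d$ independent nondegenerate Gaussian variables in $\K$. This product has mean zero. Its covariance $K$ is positive definite, as one sees by conditioning on all factors but one. Each $K_j$ with $j\le d$ is a sum of $n$ independent copies of such a conditional covariance, which has mean $K$. As $n\to\infty$, we obtain $F/\sqrt n\to_d\N(0,K)$ and $n^{-1}\sum_jK_j\to dK$ in probability. Hence $dW\to_d\chi^2(\kappa)$.

(iii) Here $\Prb(\chi^2(2)>x)=e^{-x/2}$ and $x_\alpha=-2\log\alpha$. In the models of (ii), $\liminf_T\Prb(W_T>x_\alpha)\geq\Prb(W>x_\alpha)$, and the right side tends to $\alpha^d$. This gives the lower bound.

The upper bound is trivial if $dx_\alpha<2$, since then $e\alpha^d>1$. Otherwise apply (i) to $\psi(t)=(t-dx_\alpha+2)_+/2$, which is at least one for $t\ge dx_\alpha$. This yields
\[
 \Prb(W\ge x_\alpha)\le\E\psi(\chi^2(2))=e^{-(dx_\alpha-2)/2}=e\alpha^d,
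\]
and the portmanteau theorem finishes the proof. The factor $e$ is the one that appears when dependent $p$-values are combined by their geometric mean \cite{VW}. \qed

\subsection{Proofs of Corollaries \ref{cor:spectral} and \ref{cor:band}}
\begin{proof}[Proof of Corollary \ref{cor:spectral}]
For each $u\in\anc(v)$ add a new vertex $u'$ and a link $u'\to u$ with link function $f_u$. Let $U$ be the set of new vertices. Let $E$ consist of the new links, the links between ancestors of $v$, and the links on paths from $v$ to $w$. Since $G$ is acyclic, every path in $E$ from $u'$ to $w$ passes through $v$. So \eqref{eq:tau} equals $g$.

The function $f_u$ depends only on the regression for its head $u$. The coefficients $\phi_{u,u}(k)$ move it in all directions of $\C$, and the coefficients of the original links do not affect it. The derivative of the enlarged map $\Phi\mapsto H$ is therefore block triangular and surjective. Thus \eqref{eq:Z} holds with the stated properties, and the proofs of Theorems \ref{thm:limit} and \ref{thm:valid} apply.

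Write $g=\gamma h^\Pi$. The vector $\gamma$ depends on the links with heads in $\anc(v)$, and $h^\Pi$ on the other links. Suppose that $h^\Pi=0$. If $\xi$ is supported on the latter links and $\nabla h^\Pi(\hat H)\xi=\hat h^\Pi$, then $\nabla g(\hat H)\xi=\hat g$. By \eqref{eq:var} and the block structure of $\hat\Gamma$, the Wald statistic of $g$ is at most that of $h^\Pi$. The limit of the latter is dominated by $\chi^2(2)$. Finally, $\nabla g=\gamma\nabla h^\Pi$ at the true parameter. This has real rank at most two, which is less than $2|\anc(v)|$ if $v$ has a parent.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:band}]
A real polynomial of degree below $2n$ can take arbitrary complex values at $z_1,\dots,z_n$, by interpolation at these points and their conjugates. So the link function estimators at all $n$ frequencies have a positive definite joint asymptotic covariance, which is block diagonal by heads.

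Stack the maps \eqref{eq:F} for the $n$ frequencies. They involve disjoint variables, so the stacked derivative is surjective almost everywhere and the proof of Theorem \ref{thm:limit} applies. By hypothesis, the first layer is the same set of links at every $z_i$. The stacked map is linear in the variables of these links, and their limits are independent of all others. The proof of $W\le Y_1$ is then unchanged. The last claim holds because each $R_{b,w}$ is a rational function of $z$.
\end{proof}

\section{Counterexamples}
We apply \eqref{eq:var} to $W_T$, using as coordinates either the link functions or, by the chain rule, the SVAR coefficients. The constraint is that the estimated derivative maps $\xi$ to $\hat\tau-\tau$. Each estimate that we divide by is nonzero with probability tending to one. Unless stated otherwise, the noise variances are one and no process has lags to itself. All examples satisfy $\sum|\phi_{u,v}(k)|<1$, the last one for large $T$.

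\subsection{Proof of Proposition \ref{prop:single}}
(i) Take the links $u\to m$, $m\to w$ and $w\to m$, each with lag one and with coefficients $a,b,c$. The effect of $u$ on $w$ is $\tau=abz^2/(1-bcz^2)$. Let the true values be $a=c=1/4$ and $b=0$. After division by $\hat\tau$, the constraint reads
\[
 \frac{\xi_a}{\hat a}+\frac{\xi_b}{\hat b}+\frac{\hat c\,\xi_b+\hat b\,\xi_c}{z^{-2}-\hat b\hat c}=1 .
\]
The last denominator is not real. So the left side maps onto $\C$, and $W_T$ is defined. Since $\xi$ is real, the imaginary part forces $\hat c\,\xi_b+\hat b\,\xi_c=0$. The constraint then becomes $\xi_a/\hat a-\xi_c/\hat c=1$. Hence $|\xi|^2\ge(\hat a^{-2}+\hat c^{-2})^{-1}$, which tends to $1/32$. As $\hat P$ has a positive definite limit, $W_T$ grows at least linearly in $T$.

(ii) Let $\X_m$ be white noise with variance $16$, and fit
\begin{align*}
 \X_u(t)&=c\,\X_m(t-1)+\eta_u(t),\\
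 \X_w(t)&=a\,\X_u(t)+b\,\X_w(t-1)+c'\,\X_m(t)+\eta_w(t).
\end{align*}
Let $a=b=0$, $c=c'=1/4$ and $\omega_u=\omega_w=\delta$. For $E=\{u\to w\}$ we have $\tau=a/(1-bz)$. The constraint $\xi_a/\hat a+\xi_b/(z^{-1}-\hat b)=1$ forces $\xi_b=0$ and $\xi_a=\hat a$. Thus $W_T=T\hat a^2[\hat P_0^{-1}]_{a,a}$, where $P_0$ is the block of $P$ for $(a,b)$.

The regressors $\X_u(t)$ and $\X_w(t-1)$ have correlation $\rho=1/(1+\delta)$, and both are uncorrelated with $\X_m(t)$. Therefore
\[
 W_T\to_d[P_0]_{a,a}[P_0^{-1}]_{a,a}\,\chi^2(1)=\frac{\chi^2(1)}{1-\rho^2}.
\]
The factor takes every value above one as $\delta$ ranges over $(0,\infty)$. \qed

\subsection{Proof of Proposition \ref{prop:time}}
Take $n$ paths $u\to m_j\to w$. Give the lags $\{1,2\}$ to all links and to the dependence of each $m_j$ on itself. Then
\[
 \tau(z)=\sum_{j=1}^n\frac{(a_{j1}z+a_{j2}z^2)(b_{j1}z+b_{j2}z^2)}{1-c_{j1}z-c_{j2}z^2}.
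\]
Omitting the index $j$, one summand contributes to $\lambda(6)$ the polynomial
\[
 a_1b_1(c_2^2+3c_1^2c_2+c_1^4)+(a_1b_2+a_2b_1)(2c_1c_2+c_1^3)+a_2b_2(c_2+c_1^2).
\]
Let $a_{j1}=b_{j1}=\delta=1/(4n)$, and let all other coefficients be zero. The lowest term of $\lambda(6)$ at this parameter is $\delta^2\sum_jc_{j2}^2$. By \eqref{eq:ols} and symmetry, the $\sqrt T\hat c_{j2}$ converge to independent variables $N_j\sim\N(0,\sigma^2)$ with a common $\sigma^2>0$. Rescaling as in the proof of Theorem \ref{thm:limit}, the Wald statistic converges to
\[
 \frac{(\sum_jN_j^2)^2}{4\sigma^2\sum_jN_j^2}\sim\frac14\chi^2(n).
\]
\qed

\subsection{Proof of Proposition \ref{prop:targets}}
Take links $u_1\to w_1$, $u_2\to w_1$ and $w_1\to w_2$ with link functions $a,b,c$. Add a path $u_1\to m_1\to m_2\to w_2$ with link functions $s_1,s_2,s_3$. All links have the lags $\{1,2\}$. The four effects are
\[
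 (a,\ b,\ bc,\ ac+s_1s_2s_3).
\]
Their derivative is surjective when $bs_1s_2\ne0$. Let the true link functions be zero, except for $b=z/2$. The first three constraints give $\xi_a=\hat a$, $\xi_b=\hat b-b$ and $\xi_c=\hat cb/\hat b$. The fourth then reads
\[
 \hat s_2\hat s_3\,\xi_{s_1}+\hat s_1\hat s_3\,\xi_{s_2}+\hat s_1\hat s_2\,\xi_{s_3}=\hat s_1\hat s_2\hat s_3-\hat a\hat c\,b/\hat b .
\]
Multiply this equation by $T$. The coefficients on the left are then bounded in probability. The right side converges in distribution to $-Z_{u_1,w_1}Z_{w_1,w_2}$, which is almost surely nonzero. So the minimiser satisfies $1/|\xi|=O_p(1)$, and the Wald statistic tends to infinity in probability. \qed

\subsection{Proof of Proposition \ref{prop:uniform}}
Join $u$ to $w$ by two paths of lengths $n\geq2$ and $n+1$ with distinct intermediate vertices. Let all lags be zero. On the first path, let every coefficient be $2T^{-1/2}$. On the second, let one coefficient be $-\beta_T$ and the others $\beta_T>0$, where $\beta_T^{n+1}=2^nT^{-n/2}$. Then $\tau=0$ and $\sqrt T\beta_T\to\infty$.

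The observations are independent and Gaussian, and $\Phi_T\to0$. The law of large numbers and the Lindeberg central limit theorem give $\hat P\to I$ and $\sqrt T(\hat\Phi-\Phi_T)\to_d\N(0,I)$. So $\sqrt T$ times the estimates on the first path converge to independent variables $N_i\sim\N(2,1)$. The coefficients on the second path are estimated with vanishing relative error. It follows that $T^{n/2}\hat\tau\to_d\prod_iN_i-2^n$.

Multiply the estimated gradient by $T^{(n-1)/2}$. Its entries on the first path converge jointly to $\prod_{k\ne i}N_k$. Its entries on the second path are of order $1/(\sqrt T\beta_T)$ and vanish in the limit. Hence
\begin{equation}\label{eq:moving}
 W_T\to_d\frac{\big(1-\prod_i(2/N_i)\big)^2}{\sum_iN_i^{-2}} .
\end{equation}
Let $N$ be standard normal. Using its symmetry and the inequality $\log|1-t|\le t^2-t$ for $t\ge0$, we get
\[
 \E\log|N_i/2|=\tfrac12\E\log|1-N^2/4|\le\tfrac12\big(\tfrac3{16}-\tfrac14\big)<0 .
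\]
By the law of large numbers, the numerator in \eqref{eq:moving} grows exponentially in $n$. The $N_i$ have a bounded density, so the denominator is at most $n\max_iN_i^{-2}=O_p(n^3)$. For large $n$, the limit in \eqref{eq:moving} therefore exceeds $x_\alpha$ with probability at least $1-\varepsilon$. The portmanteau theorem gives the claim. \qed

\begin{thebibliography}{99}
\bibitem{BN} X. Bei and M. Navjeevan. Inference under first-order degeneracy. arXiv:2602.07377, 2026.
\bibitem{BLN} A. Benkwitz, H. L\"utkepohl and M. H. Neumann. Problems related to confidence intervals for impulse responses of autoregressive processes. \emph{Econometric Reviews}, 19:69--103, 2000.
\bibitem{DX} M. Drton and H. Xiao. Wald tests of singular hypotheses. \emph{Bernoulli}, 22:38--59, 2016.
\bibitem{DRZ} J.-M. Dufour, E. Renault and V. Zinde-Walsh. Wald tests when restrictions are locally singular. \emph{Annals of Statistics}, 53, 2025. Earlier version: arXiv:1312.0569.
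\bibitem{GSD} N. Gaffke, R. Steyer and A. A. von Davier. On the asymptotic null-distribution of the Wald statistic at singular parameter points. \emph{Statistics \& Decisions}, 17:339--358, 1999.
\bibitem{Glonek} G. F. V. Glonek. On the behaviour of Wald statistics for the disjunction of two regular hypotheses. \emph{Journal of the Royal Statistical Society B}, 55:749--755, 1993.
\bibitem{GP} F. R. Guo and E. Perkovi\'c. Efficient least squares for estimating total effects under linearity and causal sufficiency. \emph{Journal of Machine Learning Research}, 23, 2022.
\bibitem{HSX} Y. He, P. X. K. Song and G. Xu. Adaptive bootstrap tests for composite null hypotheses in the mediation pathway analysis. \emph{Journal of the Royal Statistical Society B}, 86:411--434, 2024.
\bibitem{KCS} R. Kundu, C. Chen and P. X. K. Song. Identification, estimation, and inference for sequential causally ordered mediation pathways. arXiv:2606.02833, 2026.
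\bibitem{LB} H. L\"utkepohl and M. M. Burda. Modified Wald tests under nonregular conditions. \emph{Journal of Econometrics}, 78:315--332, 1997.
\bibitem{PM} N. S. Pillai and X.-L. Meng. An unexpected encounter with Cauchy and L\'evy. \emph{Annals of Statistics}, 44:2089--2097, 2016.
\bibitem{RGWR} N.-D. Reiter, A. Gerhardus, J. Wahl and J. Runge. Causal inference on process graphs, part I: The structural equation process representation. arXiv:2305.11561, 2023.
\bibitem{RWHR} N.-D. Reiter, J. Wahl, G. C. Hegerl and J. Runge. Asymptotic uncertainty in the estimation of frequency domain causal effects for linear processes. arXiv:2406.18191, 2024.
\bibitem{Sobel} M. E. Sobel. Asymptotic confidence intervals for indirect effects in structural equation models. \emph{Sociological Methodology}, 13:290--312, 1982.
\bibitem{VW} V. Vovk and R. Wang. Combining $p$-values via averaging. \emph{Biometrika}, 107:791--808, 2020.
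\end{thebibliography}

\end{document}
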